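# A Sharp Spectral Threshold for Variable Inertial Step-Sizes in the Inertial DC Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refined inertial DC algorithm of You and Niu minimizes $f_1-f_2$, where $f_1,f_2$ are convex with strong convexity parameters $\sigma_1,\sigma_2$. It was analyzed for a constant inertial step-size $\gamma<\bar\sigma/2$. Here $\bar\sigma=\sigma_1+\sigma_2$ for exact subproblems, and $\bar\sigma$ is a smaller explicit number for inexact ones. We determine how far this condition can be relaxed when the step-sizes $\gamma_k$ form an arbitrary bounded nonnegative sequence fixed in advance. Let $\rho$ be the essential norm of the Jacobi matrix with zero diagonal and off-diagonal entries $\gamma_k$.

If $\rho<\bar\sigma$, then under the standard assumptions the limit points of bounded runs are critical, and such runs converge when the components are semialgebraic. If $\rho>\bar\sigma$, we construct polynomial components on $\mathbb R^3$, with a coercive objective, and a bounded run with a noncritical limit point. The case $\rho=\bar\sigma$ is left open. Thus single step-sizes may approach twice the known bound, but their long-run average cannot exceed it. For exact subproblems we also prove that, on sufficiently flat scalar quadratics, no such sequence with a convergence guarantee has a better linear rate than the constant step-size $\bar\sigma/2$.

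## 1 Introduction

A difference-of-convex (DC) program has the form
$$\min\{f(x):=f_1(x)-f_2(x):x\in\mathbb R^n\},\tag{P}$$
with $f_1,f_2$ proper, closed and convex. A point $\bar x$ is *critical* if $\partial f_1(\bar x)\cap\partial f_2(\bar x)\ne\emptyset$. We work in the setting of You and Niu [23].

**Assumption 1.**

- (a) There is a closed set $Y$ with $\operatorname{dom}f_1\subseteq Y\subseteq\operatorname{int}\operatorname{dom}f_2$.
- (b) The function $f$ is bounded below.
- (c) For $i=1,2$, the function $f_i$ is $\sigma_i$-convex, that is, $f_i-\frac{\sigma_i}2\|\cdot\|^2$ is convex, where $\sigma_i\ge0$.

The DC Algorithm (DCA) [19] picks $y^k\in\partial f_2(x^k)$ and minimizes $f_1-\langle y^k,\cdot\rangle$. De Oliveira and Tcheou [9] added the heavy-ball force $\gamma(x^k-x^{k-1})$ to $y^k$ and allowed $\gamma<\sigma_2/2$. You and Niu [23] enlarged this range to $\gamma<(\sigma_1+\sigma_2)/2$ and gave a corresponding range for inexact subproblems. In their copositivity experiments, the larger step-size roughly halves the number of iterations of DCA.

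A natural way to go further is to vary the step-size. One may increase it as in Nesterov's method, restart it periodically, or take an occasional very large step. For related algorithms, sufficient conditions on variable inertia go back at least to [24], and were developed for iPiano [17] and for alternated inertia [12].

The negative results closest to ours concern the heavy-ball method on smooth strongly convex functions with constant parameters. Lessard, Recht and Packard [13] found a cycle, and Goujaud, Taylor and Dieuleveut [11] built cycles on polygons. Refinements appear in [10, 14, 18]. Ma and Zhang [16] proved a complexity lower bound for predetermined heavy-ball schedules on smooth convex functions. For DC programs, tight worst-case rates are known for DCA [1, 22], and boosted DCA is studied in [2]. We know of no earlier necessary condition on variable step-sizes in the inertial DC algorithm.

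In this paper we show that one spectral quantity $\rho$ of the step-size sequence governs convergence. The sequence is assumed bounded, nonnegative and independent of the run. Our *contributions* are the following.

1. If $\rho<\bar\sigma$, the subsequential convergence theorem of [23] remains valid, and sequential convergence holds under a Kurdyka–Łojasiewicz (KL) assumption on a primal-dual function (Theorems 1 and 2).
2. If $\rho>\bar\sigma$, subsequential convergence fails on a polynomial problem in $\mathbb R^3$ (Theorem 3). This is the main result. It covers exact and inexact subproblems, and it needs no periodicity: the large step-sizes may be arbitrarily rare. For periodic sequences and exact subproblems, failure occurs in $\mathbb R^2$ from an open set of initial points.
3. With exact subproblems, on sufficiently flat scalar quadratics, the linear rate of a sequence is no better than that of the constant step-size $\rho/2$ (Theorem 4).

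Section 2 collects preliminaries, and Section 3 introduces the algorithm and $\rho$. Section 4 proves convergence below the threshold. Section 5 constructs the counterexamples, and Section 6 proves the lower bound on the rate. Section 7 lists open questions.

## 2 Notations and preliminaries

We write $h^*$ for the conjugate of $h$ and $\partial h$ for its limiting subdifferential. For convex $h$, the inclusion $v\in\partial_\varepsilon h(x)$ means $h(x)+h^*(v)-\langle v,x\rangle\le\varepsilon$. KL functions are defined as in [23]. Proper closed semialgebraic functions are KL functions [5].

**Lemma 1** (Uniformized KL property [6]). *Let $h$ be proper and closed, equal to $\zeta$ on a compact set $\Omega$, and KL at each point of $\Omega$. There are $\epsilon>0$ and a continuous concave function $\varphi:[0,\epsilon)\to[0,\infty)$, with $\varphi(0)=0$ and $\varphi'>0$ on $(0,\epsilon)$, such that*
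$$\varphi'(h(z)-\zeta)\operatorname{dist}(0,\partial h(z))\ge1$$
*whenever $\operatorname{dist}(z,\Omega)<\epsilon$ and $0<h(z)-\zeta<\epsilon$.*

We also use two standard facts from convex analysis.

**Lemma 2.**

- *(i) [7] If $h$ is proper, closed and convex and $v\in\partial_\varepsilon h(x)$, there are $\hat x$ and $\hat v\in\partial h(\hat x)$ with $\|\hat x-x\|\le\sqrt\varepsilon$ and $\|\hat v-v\|\le\sqrt\varepsilon$.*
- *(ii) [20, Theorem 24.5], [21, Theorems 7.17 and 11.34] Let finite convex functions $F^N$ converge locally uniformly to a finite function $F$. If $x^N\to x$ and $g^N\in\partial F^N(x^N)$, then $\{g^N\}$ is bounded and its limit points lie in $\partial F(x)$. Moreover, $(F^N)^*\to F^*$ uniformly on compact subsets of $\operatorname{int}\operatorname{dom}F^*$.*

The next lemma, which is folklore, will turn nonsmooth examples into polynomial ones.

**Lemma 3.** *Let $F_i:\mathbb R^n\to\mathbb R$ be $\sigma_i$-convex for $i=1,2$. Then $(F_1,F_2)$ is a locally uniform limit of pairs $(f_1,f_2)$ of strictly convex polynomials such that $f_i$ is $\sigma_i$-convex, $f_1$ grows superlinearly, and $f_1-f_2$ is coercive.*

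*Proof.* Fix $r>0$ and put $G=F_i-\frac{\sigma_i}2\|\cdot\|^2$. Mollify $G$, add a small multiple of $\|x\|^2$, and approximate the result in the $C^2$ norm on $\{\|x\|\le3r\}$ by a polynomial. This gives a polynomial $Q$ that is arbitrarily close to $G$ on this ball and has a positive definite Hessian there.

Now add $(\|x\|/2r)^{2N}$. This term is at most $4^{-N}$ for $\|x\|\le r$. Its Hessian is at least $2N(2r)^{-2N}\|x\|^{2N-2}I$, which dominates $-\nabla^2Q(x)$ for all $\|x\|\ge3r$ when $N$ is large. The sum is therefore strictly convex on $\mathbb R^n$. Adding back $\frac{\sigma_i}2\|x\|^2$ gives $f_i$.

Construct $f_2$ first. For $f_1$, take $2N$ larger than $2$, $\deg Q$ and $\deg f_2$. ∎

## 3 The inertial DC algorithm with variable step-sizes

A *schedule* is a bounded sequence $\boldsymbol\gamma=(\gamma_k)_{k\ge0}$ of nonnegative numbers. We write $\Gamma=\sup_k\gamma_k$ and $d^k=x^k-x^{k-1}$.

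> **Algorithm 1.** Input: $x^{-1}=x^0\in\operatorname{dom}f_1$, a schedule $\boldsymbol\gamma$, and a tolerance $\kappa\ge0$.
>
> For $k=0,1,\dots$, find $y^k\in\partial f_2(x^k)$ and $x^{k+1}$ such that
> $$v^k:=y^k+\gamma_kd^k\in\partial_{\varepsilon_{k+1}}f_1(x^{k+1}),\qquad 0\le\varepsilon_{k+1}\le\kappa\|d^{k+1}\|^2 .$$

A *run* is any sequence $\{x^k\}$ that satisfies these relations. For a constant schedule, $\kappa=0$ gives the exact algorithm RInDCA$_{\rm e}$ of [23], and $\kappa=\lambda\sigma_2/2$ gives the inexact algorithm RInDCA$_{\rm n}$. Define
$$\theta=\inf_{0<t\le1}\Big(\frac\kappa t+\frac{\sigma_1t}2\Big),\qquad
\bar\sigma=\sigma_1+\sigma_2-2\theta=\begin{cases}\sigma_1+\sigma_2-2\sqrt{2\kappa\sigma_1},&2\kappa\le\sigma_1,\\ \sigma_2-2\kappa,&2\kappa\ge\sigma_1.\end{cases}$$
With the best choice of the auxiliary parameter $t$, the ranges in [23] read $\gamma<\bar\sigma/2$.

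To a schedule we associate
$$\rho(\boldsymbol\gamma)=\lim_{K\to\infty}\rho_K,\qquad
\rho_K=\sup\Big\{2\sum_{k\ge K}\gamma_kw_kw_{k+1}:\ \sum_{k\ge K}w_k^2=1\Big\},$$
where $w$ ranges over finitely supported real sequences. The numbers $\rho_K$ are nonincreasing. Their limit is the essential norm of the Jacobi matrix with zero diagonal and off-diagonal entries $\gamma_k$.

Testing with vectors that are constant on an interval, and using $2w_kw_{k+1}\le w_k^2+w_{k+1}^2$, we get
$$\max\Big\{\limsup_k\gamma_k,\ \ 2\limsup_N\frac1N\sum_{k<N}\gamma_k\Big\}\le\rho(\boldsymbol\gamma)\le\limsup_k(\gamma_k+\gamma_{k+1}).\tag{1}$$
The table gives some values. The third row is the largest eigenvalue of an $m\times m$ tridiagonal block, and the other rows follow from (1).

| Schedule | $\rho(\boldsymbol\gamma)$ |
|---|---|
| $\gamma_k\to\gamma$ | $2\gamma$ |
| $\gamma',\gamma'',\gamma',\gamma'',\dots$ | $\gamma'+\gamma''$ |
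| $\gamma_k=0$ if $m$ divides $k$, and $\gamma_k=\gamma$ otherwise ($m\ge2$) | $2\gamma\cos\frac{\pi}{m+1}$ |
| $\gamma_k=\gamma$ on an infinite set with no two consecutive integers, and $0$ elsewhere | $\gamma$ |

The following lemma is the classical link between Jacobi matrices and chain sequences [8].

**Lemma 4.** *For each $\rho'>\rho(\boldsymbol\gamma)$ there are $K$ and numbers $c_k\in(0,\rho']$, $k\ge K$, such that*
$$2\gamma_k\langle u,u'\rangle\le c_k\|u\|^2+(\rho'-c_{k+1})\|u'\|^2\qquad\text{for all }u,u'\text{ and }k\ge K.\tag{2}$$

*Proof.* Choose $K$ with $\rho_K<\rho'$. The tridiagonal matrices with diagonal entries $\rho'$ and off-diagonal entries $-\gamma_K,\dots,-\gamma_k$ are positive definite. Hence their pivots
$$c_K=\rho',\qquad c_{k+1}=\rho'-\gamma_k^2/c_k$$
are positive. Since $\gamma_k^2=c_k(\rho'-c_{k+1})$, inequality (2) follows. ∎

## 4 Convergence below the threshold

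Assumption 1 is in force in this section. The arguments adapt those of [3, 15, 23] to the variable weights of Lemma 4.

### 4.1 Subsequential convergence

We first recall the descent inequality of [23].

**Lemma 5.** *Every run satisfies*
$$f(x^k)-f(x^{k+1})\ge\frac{\bar\sigma}2\|d^{k+1}\|^2-\gamma_k\langle d^k,d^{k+1}\rangle.\tag{3}$$

*Proof.* Let $t\in(0,1]$. The $\varepsilon$-subgradient inequality at the point $x^{k+1}-td^{k+1}$, combined with the $\sigma_1$-convexity of $f_1$, gives
$$f_1(x^k)\ge f_1(x^{k+1})-\langle v^k,d^{k+1}\rangle+\Big(\frac{\sigma_1(1-t)}2-\frac\kappa t\Big)\|d^{k+1}\|^2 .$$
Add $f_2(x^{k+1})\ge f_2(x^k)+\langle y^k,d^{k+1}\rangle+\frac{\sigma_2}2\|d^{k+1}\|^2$ and take the supremum over $t$. ∎

**Theorem 1.** *If $\rho(\boldsymbol\gamma)<\bar\sigma$, every run satisfies $\sum_k\|d^k\|^2<\infty$, and all limit points of a bounded run are critical.*

*Proof.* Fix $\rho'\in(\rho(\boldsymbol\gamma),\bar\sigma)$ and put $a=(\bar\sigma-\rho')/4$. With $c_k$ from Lemma 4, let
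$$H_k=f(x^k)+\Big(\frac{c_k}2+a\Big)\|d^k\|^2 .$$
By (2) and (3), for $k\ge K$,
$$\Delta_k:=H_k-H_{k+1}\ge a\big(\|d^k\|^2+\|d^{k+1}\|^2\big).\tag{4}$$
Since $f$ is bounded below, $H_k$ decreases to some $\zeta\in\mathbb R$. Hence $\sum_k\|d^k\|^2<\infty$ and $f(x^k)\to\zeta$.

Suppose that the run is bounded. Then $\{y^k\}$ is bounded by Assumption 1(a). Let $(x^k,y^k)\to(\bar x,\bar y)$ along a subsequence. Then $\bar y\in\partial f_2(\bar x)$, and along this subsequence $x^{k+1}\to\bar x$, $v^k\to\bar y$ and $\varepsilon_{k+1}\to0$. Passing to the limit in
$$f_1(x)\ge f_1(x^{k+1})+\langle v^k,x-x^{k+1}\rangle-\varepsilon_{k+1}$$
gives $\bar y\in\partial f_1(\bar x)$, because $f_1$ is closed. The choice $x=\bar x$ also gives $f_1(x^{k+1})\to f_1(\bar x)$, so $f(\bar x)=\zeta$. ∎

### 4.2 Sequential convergence

Following the idea of [15], let
$$\Phi(x,y)=f_1(x)-\langle x,y\rangle+f_2^*(y).$$
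This function is semialgebraic whenever $f_1$ and $f_2$ are.

**Theorem 2.** *If $\rho(\boldsymbol\gamma)<\bar\sigma$ and $\Phi$ is a KL function, every bounded run satisfies $\sum_k\|d^k\|<\infty$ and converges to a critical point.*

*Proof.* Apply Lemma 2(i) to $v^k\in\partial_{\varepsilon_{k+1}}f_1(x^{k+1})$, obtaining $\hat x^k$ and $\hat v^k$. Put $z^k=(\hat x^k,y^k)$. Since $x^k\in\partial f_2^*(y^k)$, we have
$$(\hat v^k-y^k,\ x^k-\hat x^k)\in\partial\Phi(z^k).$$
The inclusions $v^k\in\partial_{\varepsilon_{k+1}}f_1(x^{k+1})$ and $\hat v^k\in\partial f_1(\hat x^k)$, together with the Fenchel–Young inequality, give
$$f(x^{k+1})+\gamma_k\langle d^k,\hat x^k-x^{k+1}\rangle-\varepsilon_{k+1}\le\Phi(z^k)\le f(x^k)+\langle\hat v^k-y^k,\hat x^k-x^k\rangle .$$
By (4), there is therefore a constant $C$ such that, for $k\ge K$,
$$\operatorname{dist}(0,\partial\Phi(z^k))\le C\sqrt{\Delta_k},\qquad|\Phi(z^k)-H_k|\le C\Delta_k.\tag{5}$$

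By the proof of Theorem 1, the limit points of $\{z^k\}$ form a compact set on which $\Phi=\zeta$ and $0\in\partial\Phi$. Let $\varphi$ be given by Lemma 1. Put $u_k=H_k-\zeta$, and consider a large $k$ with $\Delta_k>0$.

If $C\Delta_k\ge u_k/2$, then
$$\sqrt{\Delta_k}\le\sqrt{2C}\,\frac{\Delta_k}{\sqrt{u_k}}\le2\sqrt{2C}\,\big(\sqrt{u_k}-\sqrt{u_{k+1}}\big).$$
Otherwise $\Phi(z^k)-\zeta\ge u_k/2$, so (5) and the concavity of $\varphi$ give
$$\sqrt{\Delta_k}\le C\varphi'(u_k/2)\Delta_k\le2C\big(\varphi(u_k/2)-\varphi(u_{k+1}/2)\big).$$
Both bounds telescope. Thus $\sum_k\sqrt{\Delta_k}<\infty$, and (4) completes the proof. ∎

## 5 Counterexamples above the threshold

**Theorem 3.** *Let $\sigma_1,\sigma_2,\kappa\ge0$, and let $\boldsymbol\gamma$ be a schedule with $\rho(\boldsymbol\gamma)>\bar\sigma$.*

- *(i) There are strictly convex polynomials $f_1,f_2$ on $\mathbb R^3$ such that $f_i$ is $\sigma_i$-convex, $f_1-f_2$ is coercive, and Algorithm 1 has a bounded nonconvergent run with a noncritical limit point.*
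- *(ii) If $\kappa=0$ and $\boldsymbol\gamma$ is periodic, such polynomials exist on $\mathbb R^2$. Moreover, for every $x^0$ in a nonempty open set, the run is bounded and has no critical limit point.*

These problems satisfy Assumption 1, and $\Phi$ is a KL function for them. When $\kappa=0$, the run is uniquely determined by $x^0$.

The construction has three steps. First, we find a finite pattern of step-sizes that recurs infinitely often and along which (3) allows $f$ to increase. Second, we close the corresponding steps into a polygon and realize (3) on its edges, up to an arbitrarily small loss. The use of a polygon is inspired by [11]. Third, we add a coordinate that acts as a timer and keeps the run near one vertex until the pattern returns. The passage from this nonsmooth model to a smooth orbit follows the ideas of the anti-integrable limit [4] and of covering relations [25].

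### 5.1 A recurrent pattern

**Lemma 6.** *If $\rho(\boldsymbol\gamma)>\bar\sigma$, there are $m\ge1$, numbers $b_1,\dots,b_{m-1}\ge0$ and numbers $w_1,\dots,w_m>0$ such that*
$$2\sum_{j=1}^{m-1}b_jw_jw_{j+1}>\bar\sigma\sum_{j=1}^mw_j^2,\tag{6}$$
*and such that, for infinitely many $K$,*
$$\gamma_{K+j}\ge b_j\qquad(1\le j\le m-1).\tag{7}$$

*Proof.* If $\bar\sigma<0$, take $m=1$ and $w_1=1$. Otherwise fix $\rho_0\in(\bar\sigma,\rho(\boldsymbol\gamma))$ and $m$ with $(1-1/m)\rho_0>\bar\sigma$.

There are nonzero, nonnegative, finitely supported sequences $w$, supported arbitrarily far out, with
$$2\sum_k\gamma_kw_kw_{k+1}\ge\rho_0\sum_kw_k^2 .$$
Some residue class of $k$ modulo $m$ contributes at most a fraction $1/m$ of the left side. Deleting these terms splits the indices into blocks of length $m$. On at least one block $\{K+1,\dots,K+m\}$, the vector $w$ is nonzero and
$$2\sum_{j=1}^{m-1}\gamma_{K+j}w_{K+j}w_{K+j+1}\ge(1-1/m)\rho_0\sum_{j=1}^mw_{K+j}^2 .$$
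Normalize these block vectors. Let $K\to\infty$ along a subsequence on which they and the numbers $\gamma_{K+j}$ converge. The limits satisfy (6). Finally, decrease each positive $b_j$ slightly and increase each $w_j$ slightly. Then (6) persists and (7) holds infinitely often. ∎

We set $b_j=0$ for $j=0$ and for $j\ge m$.

### 5.2 A planar cycle

Given a convex polygon $P\subset\mathbb R^2$ with consecutive vertices $p_0,\dots,p_{M-1}$, we read indices modulo $M$ and write $e_j=p_j-p_{j-1}$. Given also $\Lambda>0$ and vectors $y_0,\dots,y_{M-1},y_*$, put
$$\phi(\xi)=\frac{\sigma_1}2\|\xi\|^2+\Lambda\operatorname{dist}(\xi,P),$$
$$V_j=\{y_j+\gamma e_j:b_j\le\gamma\le\Gamma\},\qquad V_*=\{y_*+\gamma e_0:0\le\gamma\le\Gamma\}.$$
The vector $y_j$ will send the run from $p_j$ to $p_{j+1}$, and $y_*$ will keep it at $p_0$.

**Lemma 7.** *For every sufficiently large $M$, these data, numbers $a_0,\dots,a_{M-1}$ and a constant $\alpha>0$ can be chosen with the following properties.*

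- *(a) For $l\ne j$ we have $a_l>a_j+\langle y_j-\sigma_2p_j,p_l-p_j\rangle$. For $l\ne0$ we have $a_l>a_0+\langle y_*-\sigma_2p_0,p_l-p_0\rangle$.*
- *(b) Let $v\in V_*$ and $p=p_0$; or, if $\kappa=0$, let $v\in V_j$ and $p=p_{j+1}$. Then*
$$\phi(\xi)\ge\phi(p)+\langle v,\xi-p\rangle+\alpha\|\xi-p\|\qquad\text{for all }\xi\in\mathbb R^2.$$
- *(c) If $\kappa>0$ and $v\in V_j$, then $\|v\|<\Lambda$ and*
$$\phi(p_{j+1})+\phi^*(v)-\langle v,p_{j+1}\rangle<\kappa\|e_{j+1}\|^2 .$$
- *(d) For all $j$ we have $y_j\notin V_{j-1}$.*

*Proof.* **The polygon.** Place $p_0,\dots,p_m$ consecutively on a circle of radius $R$ centered at the origin, with $\|e_j\|=w_j$ for $1\le j\le m$. As $R\to\infty$, we have $\langle e_j,e_{j+1}\rangle\to w_jw_{j+1}$ for $1\le j<m$. Fix a large $R$, and divide the rest of the circle into $M-m$ equal arcs. The sum of the squares of the new chords tends to $0$ as $M\to\infty$.

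For large $M$, every edge subtends an angle below $\pi/2$, so $\langle e_j,e_{j+1}\rangle\ge0$ for all $j$. By (6), there is also $\eta>0$ with
$$\frac{\bar\sigma}2\sum_{j=0}^{M-1}\|e_{j+1}\|^2-\sum_{j=0}^{M-1}b_j\langle e_j,e_{j+1}\rangle+M\eta<0.\tag{8}$$
Since the vertices lie on the circle,
$$\langle p_{j+1},e_{j+1}\rangle=-\langle p_j,e_{j+1}\rangle=\tfrac12\|e_{j+1}\|^2 .$$

**The dual vectors.** Let $n_j$ be the outward unit normal of the edge $[p_j,p_{j+1}]$. For a large parameter $T$, put
$$y_*=Tp_0,\qquad y_j=Tn_j+\tau_je_{j+1},$$
where $\tau_j$ is defined by
$$\tau_j\|e_{j+1}\|^2=\Big(\frac{\sigma_1}2-\theta\Big)\|e_{j+1}\|^2-b_j\langle e_j,e_{j+1}\rangle+\eta .$$
Below, $O(1)$ denotes a quantity bounded independently of $T$. We use repeatedly that
$$\langle n_j,p_l-p_j\rangle<0\quad(l\ne j,j+1),\qquad\langle p_0,p_l-p_0\rangle<0\quad(l\ne0).\tag{9}$$

**Properties (a) and (d).** The numbers
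$$\langle y_j-\sigma_2p_j,e_{j+1}\rangle=\Big(\tau_j+\frac{\sigma_2}2\Big)\|e_{j+1}\|^2$$
do not depend on $T$. Their sum is the left side of (8), which is negative. We can therefore choose numbers $a_j$, independent of $T$, such that
$$a_{j+1}-a_j>\langle y_j-\sigma_2p_j,e_{j+1}\rangle\qquad\text{for all }j\text{ modulo }M.$$
The other inequalities in (a) hold for large $T$ by (9). Property (d) holds for large $T$ because $n_j\ne n_{j-1}$.

**Property (b).** For a vertex $p$ and $u=v-\sigma_1p$, we have
$$\phi(\xi)-\phi(p)-\langle v,\xi-p\rangle=\frac{\sigma_1}2\|\xi-p\|^2-\langle u,\xi-p\rangle+\Lambda\operatorname{dist}(\xi,P).\tag{10}$$
If $v\in V_j$ and $p=p_{j+1}$, then $u=Tn_j+O(1)$. Since $\langle e_j,e_{j+1}\rangle\ge0$, the definition of $\tau_j$ gives
$$\langle u,e_{j+1}\rangle\ge\eta-\theta\|e_{j+1}\|^2.\tag{11}$$
If $v\in V_*$ and $p=p_0$, then $u=Tp_0+O(1)$.

Note that $\theta=0$ when $\kappa=0$. In both cases covered by (b), relations (9) and (11) thus show that, for large $T$, we have $\langle u,p_l-p\rangle<0$ at every vertex $p_l\ne p$. By compactness of the sets $V_j$ and $V_*$, there is $\alpha>0$ such that the convex function
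$$\xi\mapsto\langle u,\xi-p\rangle+\alpha\|\xi-p\|$$
is nonpositive at all vertices, and hence on $P$. It is then at most $\Lambda\operatorname{dist}(\xi,P)$ everywhere, provided $\Lambda\ge\|u\|+\alpha$. Now (10) gives (b).

**Property (c).** Let $v\in V_j$, $p=p_{j+1}$ and $e=e_{j+1}$. By (10), the quantity to be bounded is the supremum over $\xi$ of
$$\langle u,\xi-p\rangle-\frac{\sigma_1}2\|\xi-p\|^2-\Lambda\operatorname{dist}(\xi,P).$$
If $\Lambda\ge\|u\|$, projecting $\xi$ onto $P$ does not decrease this expression.

Let $S=[p_j,p_{j+1}]$. For some $\beta>0$ we have $\langle n_j,\xi-p\rangle+\beta\operatorname{dist}(\xi,S)\le0$ at all vertices, and hence on $P$. Since $u=Tn_j+O(1)$, for large $T$ the projection of $\xi\in P$ onto $S$ does not decrease the expression either.

It remains to consider $\xi=p-te$ with $0\le t\le1$. For $t=0$ the expression equals $0<\kappa\|e\|^2$. For $t>0$, by (11) and the definition of $\theta$, it is at most
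$$t\Big(\theta-\frac{\sigma_1t}2\Big)\|e\|^2-t\eta\le\kappa\|e\|^2-t\eta .$$
Its maximum over $S$ is therefore strictly below $\kappa\|e\|^2$.

To finish, fix $T$ large enough for all the steps above. Then fix $\alpha$, and finally take $\Lambda$ larger than all the numbers $\|u\|+\alpha$ and $\|v\|$ involved. ∎

### 5.3 Proof of Theorem 3

**Step 1: a nonsmooth model with a timer.** Write $x=(\xi,s)\in\mathbb R^2\times\mathbb R$, and use subscripts $\xi$ and $s$ for the two components of a dual vector. Fix $A>\max\{\sigma_1,6(\Gamma+\sigma_2)\}$ and a small $h>0$. We introduce states $\nu\in\{*,0,1,\dots,M-1\}$, each with a location $(\xi_\nu,s_\nu)$ and an interval $I_\nu$.

| $\nu$ | $(\xi_\nu,s_\nu)$ | $I_\nu$ | successors |
|---|---|---|---|
| $*$ | $(p_0,0)$ | $Ah\,[-\frac12,\frac32]$ | $*$ or $0$ |
| $0$ | $(p_0,h)$ | $Ah\,[\frac52,\frac72]$ | $1$ |
| $1\le j\le M-1$ | $(p_j,3h)$ | $Ah\,[-\frac12,\frac72]$ | $j+1$, or $*$ if $j=M-1$ |

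For every successor $\nu^+$ of $\nu$,
$$[As_{\nu^+}-Ah/2,\ As_{\nu^+}+Ah/2]\subseteq I_\nu.\tag{12}$$
Put $b_*=0$ and $a_*=a_0-2Ah^2$, and define
$$F_1(\xi,s)=\phi(\xi)+\frac A2s^2,\qquad F_2(x)=\frac{\sigma_2}2\|x\|^2+\max_\nu\ell_\nu(x),$$
where
$$\ell_\nu(\xi,s)=a_\nu+\langle y_\nu-\sigma_2\xi_\nu,\xi-\xi_\nu\rangle+\max_{\omega\in I_\nu}\omega(s-s_\nu).$$
Each $F_i$ is finite and $\sigma_i$-convex.

For small $h$, the function $\ell_\nu$ is the only active term of the maximum at $(\xi_\nu,s_\nu)$. For two states with different $\xi$-coordinates, this follows from Lemma 7(a), whose strict inequalities are perturbed by only $O(h^2)$. For the states $*$ and $0$, it follows from
$$\ell_0(p_0,0)=a_0-\tfrac52Ah^2<a_*,\qquad\ell_*(p_0,h)=a_0-\tfrac12Ah^2<a_0 .$$

Fix such an $h$. For small $\delta>0$, the sets
$$U_\nu=\{(\xi,s):\|\xi-\xi_\nu\|\le\delta,\ |s-s_\nu|\le\delta\}$$
are disjoint, and only $\ell_\nu$ is active near $U_\nu$. Hence, for $x\in U_\nu$, every element of $\partial F_2(x)$ has the form
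$$\big(y_\nu+\sigma_2(\xi-\xi_\nu),\ \sigma_2s+\omega\big),\qquad\omega\in I_\nu.\tag{13}$$
Here $\omega=\max I_\nu$ if $s>s_\nu$, and $\omega=\min I_\nu$ if $s<s_\nu$.

**Step 2: four strict inequalities.** Call a state $\nu$ *inexact* if $\kappa>0$ and $\nu\ne*$, and *exact* otherwise. Let $\nu^-,\nu,\nu^+$ be successive states and let $\gamma\in[b_\nu,\Gamma]$. Take
$$x^-\in U_{\nu^-},\quad x\in U_\nu,\quad x^+\in U_{\nu^+},\quad g_1\in\partial F_1(x^+),\quad g_2\in\partial F_2(x),$$
and put
$$v=g_2+\gamma(x-x^-),\qquad r=g_1-v .$$
We claim that the following hold for all these choices when $\delta$ is small.

- **(A)** If $\nu$ is exact and $\|\xi^+-\xi_{\nu^+}\|=\delta$, then $\langle r_\xi,\xi^+-\xi_{\nu^+}\rangle>0$.
- **(B)** If $|s-s_\nu|=\delta$, then $r_s\,(s-s_\nu)<0$.
- **(C)** If $\nu$ is inexact and $\xi^+=\xi_{\nu^+}$, then $\tilde v=(v_\xi,(g_1)_s)$ satisfies $\|\tilde v_\xi\|<\Lambda$ and
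$$F_1(x^+)+F_1^*(\tilde v)-\langle\tilde v,x^+\rangle<\kappa\|x^+-x\|^2 .$$
- **(D)** $\partial F_1(z)\cap\partial F_2(z)=\emptyset$ for all $z\in U_0$.

The vector $\bar v=y_\nu+\gamma(\xi_\nu-\xi_{\nu^-})$ lies in $V_\nu$. Indeed, $\xi_\nu-\xi_{\nu^-}$ equals $e_j$ for $\nu=j\ge1$, equals $0$ for $\nu=0$, and equals $0$ or $e_0$ for $\nu=*$. By (13),
$$\|v_\xi-\bar v\|\le(\sigma_2+2\Gamma)\delta .$$

For (A), use $(g_1)_\xi\in\partial\phi(\xi^+)$ and Lemma 7(b) to get
$$\langle(g_1)_\xi-\bar v,\xi^+-\xi_{\nu^+}\rangle\ge\phi(\xi^+)-\phi(\xi_{\nu^+})-\langle\bar v,\xi^+-\xi_{\nu^+}\rangle\ge\alpha\delta .$$
Thus the inner product in (A) is at least $\alpha\delta-(\sigma_2+2\Gamma)\delta^2>0$.

For (B), write $r_s=\omega'-\omega$, with $\omega$ as in (13) and
$$\omega'=As^+-\sigma_2s-\gamma(s-s^-).$$
We have $|\omega'-As_{\nu^+}|\le3(\sigma_2+\Gamma)h+O(\delta)<Ah/2$. By (12), $\omega'$ is interior to $I_\nu$. Since $\omega$ is the endpoint of $I_\nu$ on the side of $s-s_\nu$, (B) follows.

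For (C), we have $(g_1)_s=As^+$, so the left side equals
$$\phi(\xi_{\nu^+})+\phi^*(v_\xi)-\langle v_\xi,\xi_{\nu^+}\rangle .$$
The function $\phi^*$ is finite, hence continuous, on $\{\|v\|<\Lambda\}$. Also $\|x^+-x\|\ge\|e_{\nu+1}\|-\delta$. So (C) follows from Lemma 7(c) and the compactness of $V_\nu$.

For (D), the $s$-component of a subgradient on $U_0$ is at most $A(h+\delta)$ for $F_1$ and at least $\frac52Ah$ for $F_2$.

**Step 3: passage to polynomials.** Fix $\delta$, and let $(f_1^N,f_2^N)\to(F_1,F_2)$ be polynomial pairs as in Lemma 3. For large $N$, statements (A)–(D) hold with $f_i^N$ in place of $F_i$.

Indeed, suppose that one of them fails for infinitely many $N$. There are finitely many triples of states, and the points and $\gamma$ range over compact sets. We may therefore pass to a subsequence along which all these data converge. By Lemma 2(ii), the gradients converge along a further subsequence to subgradients of $F_1$ and $F_2$. In case (C), the limit of $\tilde v$ satisfies $\|\tilde v_\xi\|<\Lambda$ by Step 2. It is thus interior to $\operatorname{dom}F_1^*$, so the values of the conjugates converge too. The limit data contradict the corresponding statement of Step 2.

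Fix one such polynomial pair $(f_1,f_2)$.

**Step 4: existence of the run.** Choose indices $1\le K_1<K_2<\cdots$ that satisfy (7), with $K_{i+1}\ge K_i+M+1$. Define an itinerary by
$$\nu(K_i+j)=j\quad(0\le j\le M-1),\qquad\nu(k)=*\quad\text{for all other }k\ge-1 .$$
Each $\nu(k+1)$ is a successor of $\nu(k)$, and $\gamma_k\in[b_{\nu(k)},\Gamma]$ for all $k\ge0$.

The set $\mathcal U=\prod_{k\ge0}U_{\nu(k)}$ is convex and compact in the product topology. For $(x^k)\in\mathcal U$, put $x^{-1}=x^0$ and
$$r^k=\nabla f_1(x^{k+1})-\nabla f_2(x^k)-\gamma_k(x^k-x^{k-1}).$$
Define a map from $\mathcal U$ to itself by the following simultaneous replacements.

- Replace $\xi^0$ by $p_0$.
- If $\nu(k)$ is exact, replace $\xi^{k+1}$ by the projection of $\xi^{k+1}-r^k_\xi$ onto the disc with center $\xi_{\nu(k+1)}$ and radius $\delta$.
- If $\nu(k)$ is inexact, replace $\xi^{k+1}$ by $\xi_{\nu(k+1)}$.
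- Replace $s^k$ by the projection of $s^k+r^k_s$ onto $[s_{\nu(k)}-\delta,\ s_{\nu(k)}+\delta]$.

Each new coordinate depends continuously on finitely many old ones. By the Schauder–Tychonoff theorem, the map has a fixed point $(x^k)$.

At this fixed point, $r^k_s\ne0$ would force $|s^k-s_{\nu(k)}|=\delta$ and $r^k_s(s^k-s_{\nu(k)})>0$, contrary to (B). So $r^k_s=0$ for all $k$.

If $\nu(k)$ is exact, then $r^k_\xi\ne0$ would place $\xi^{k+1}$ on the boundary of its disc with $-r^k_\xi$ an outward normal, contrary to (A). Hence $r^k=0$, and step $k$ is an exact step of Algorithm 1.

If $\nu(k)$ is inexact, then $r^k_s=0$ shows that the vector $\tilde v$ in (C) equals $\nabla f_2(x^k)+\gamma_kd^k$. By (C), step $k$ satisfies the inexact criterion of Algorithm 1.

Thus $(x^k)$ is a bounded run. It visits the disjoint compact sets $U_0$ and $U_1$ infinitely often, so it does not converge. It has a limit point in $U_0$, which is not critical by (D). This proves (i).

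**Step 5: periodic schedules.** Let $\kappa=0$, let $\boldsymbol\gamma$ have period $\ell$, and fix $K$ satisfying (7). Take $M\ge m+\ell$ divisible by $\ell$. Choose $j_0\in\{m,\dots,m+\ell-1\}$ with $j_0+K\equiv0\pmod\ell$, and put $\nu(k)=k+j_0\bmod M$. Then $\gamma_k\ge b_{\nu(k)}$ for all $k$, and $b_{\nu(0)}=0$.

No timer is needed now. On $\mathbb R^2$, take
$$F_1=\phi,\qquad F_2(\xi)=\frac{\sigma_2}2\|\xi\|^2+\max_j\{a_j+\langle y_j-\sigma_2p_j,\xi-p_j\rangle\}.$$
Let $D_j$ be the closed disc with center $p_j$ and radius $\delta$. For small $\delta$, statement (A) holds for the triples $(j-1,j,j+1)$, by the proof in Step 2. As in Step 3, it persists for a sufficiently close polynomial pair $(f_1,f_2)$. We can also require that $\|\nabla f_2-y_j\|\le(\sigma_2+1)\delta$ on each $D_j$.

Let $x^0\in D_{\nu(0)}$. We show by induction that $x^k\in D_{\nu(k)}$ for all $k$. By (A), the gradient of $f_1-\langle v^k,\cdot\rangle$ points strictly outward on the boundary of $D_{\nu(k+1)}$. For $k=0$, this uses (A) with $\gamma=0$, which is allowed because $b_{\nu(0)}=0$. The unique minimizer $x^{k+1}$ therefore lies in that disc.

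Finally, for $k\ge1$ we have $\nabla f(x^k)=v^{k-1}-\nabla f_2(x^k)$. The first term is within $O(\delta)$ of $V_{\nu(k)-1}$, and the second is within $O(\delta)$ of $y_{\nu(k)}$. By Lemma 7(d), if $\delta$ was chosen small enough, then $\inf_{k\ge1}\|\nabla f(x^k)\|>0$. This proves (ii). ∎

### 5.4 Consequences

Fix $\sigma_1,\sigma_2,\kappa$. Call a schedule *admissible* if, for every problem satisfying Assumption 1, all limit points of all bounded runs are critical. Theorems 1 and 3 and inequality (1) give the following.

**Corollary 1.** *A schedule is admissible if $\rho(\boldsymbol\gamma)<\bar\sigma$, and it is not admissible if $\rho(\boldsymbol\gamma)>\bar\sigma$. In particular, every admissible schedule satisfies*
$$\limsup_k\gamma_k\le\bar\sigma,\qquad\limsup_N\frac1N\sum_{k<N}\gamma_k\le\frac{\bar\sigma}2 .$$
*When $\bar\sigma>0$, neither constant can be lowered.*

For the last assertion, use the schedule $(\gamma,0,\gamma,0,\dots)$ with $\gamma\uparrow\bar\sigma$. Corollary 1 also settles three specific questions.

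- The constant ranges of [23], both exact and inexact with the best $t$, cannot be enlarged, except possibly by their endpoints.
- If $\sigma_1>\sigma_2$, no Nesterov-type schedule with $\gamma_k\to\sigma_1$ is admissible.
- Let $\sigma_1+\sigma_2>0$, and put $\kappa^*=\sigma_2/2$ if $\sigma_1\le\sigma_2$ and $\kappa^*=(\sigma_1+\sigma_2)^2/(8\sigma_1)$ otherwise. Admissible schedules exist for $\kappa<\kappa^*$, and none exists for $\kappa>\kappa^*$.

**Remark 1.** In Theorem 3(i), the example is adapted to the schedule, and this matters. Let $\bar\sigma>0$. Let the $\gamma_k$ be bounded, nonnegative and i.i.d., with $\gamma_k$ independent of $x^0,\dots,x^k$ and $\mathbb E\gamma_k^2<\bar\sigma^2/4$. For $H_k=f(x^k)+\frac{\bar\sigma}4\|d^k\|^2$, inequality (3) gives
$$H_{k+1}-H_k\le\Big(\frac{\gamma_k^2}{\bar\sigma}-\frac{\bar\sigma}4\Big)\|d^k\|^2 .$$
Taking expectations shows that $\sum_k\|d^k\|^2<\infty$ almost surely. So, for each fixed problem and initial point, the conclusion of Theorem 1 holds almost surely. Yet almost every sample path has $\rho(\boldsymbol\gamma)=2\operatorname{ess\,sup}\gamma_0$, which can be arbitrarily large.

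## 6 A lower bound on the convergence rate

Admissible schedules may contain steps almost twice as large as those of [23]. We now show that this freedom does not help on flat quadratics. Let $\kappa=0$, $L\ge\sigma_1$ and $L>\sigma_2$. For $0<\mu\le L-\sigma_2$, consider
$$f_1(x)=\frac L2x^2,\qquad f_2(x)=\frac{L-\mu}2x^2\qquad(x\in\mathbb R),\tag{14}$$
so that $f(x)=\frac\mu2x^2$. Algorithm 1 becomes
$$Ld^{k+1}=\gamma_kd^k-\mu x^k.\tag{15}$$
For a constant step-size $\gamma<L$ and $\mu<(\sqrt L-\sqrt\gamma)^2$, the linear rate of (15) is the larger root $q(\gamma,\mu)$ of
$$Lq^2-(L+\gamma-\mu)q+\gamma=0 .$$
As $\mu\downarrow0$, we have $q(\gamma,\mu)=1-\mu/(L-\gamma)+O(\mu^2)$.

**Theorem 4.** *Let $\rho=\rho(\boldsymbol\gamma)<2L$. There is $\mu_0>0$, depending on the schedule, such that for $0<\mu<\mu_0$ and $x^0\ne0$, the exact run on (14) satisfies*
$$\liminf_{k\to\infty}|x^k|^{1/k}\ge q(\rho/2,\mu).$$

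*Proof.* Let $\rho'\in(\rho,2L)$, take $K$ and $c_k$ from Lemma 4, and put
$$Q_k=\mu(x^k)^2-c_k(d^k)^2 .$$
For $q\in(0,1)$, multiply (15) by $2qd^{k+1}$. Inequality (2) gives
$$2q\gamma_kd^kd^{k+1}\le q^2c_k(d^k)^2+(\rho'-c_{k+1})(d^{k+1})^2 .$$
Direct expansion gives
$$(x^{k+1})^2-q^2(x^k)^2+\frac{2q}{1-q}(d^{k+1})^2+2qx^kd^{k+1}=\frac{1+q}{1-q}(x^{k+1}-qx^k)^2\ge0 .$$
Combining these relations, we obtain for $k\ge K$
$$Q_{k+1}-q^2Q_k\ge\psi_{\rho'}(q)\,(d^{k+1})^2,\qquad\psi_{\rho'}(q):=2qL-\rho'-\frac{2q\mu}{1-q}.\tag{16}$$
If $\mu<(\sqrt L-\sqrt{\rho'/2})^2$, then $\psi_{\rho'}$ is positive on an open interval and vanishes at its right endpoint $q(\rho'/2,\mu)$. Using this endpoint in (16), we get the implication
$$Q_k>0\text{ for some }k\ge K\quad\Longrightarrow\quad\liminf_k|x^k|^{1/k}\ge q(\rho'/2,\mu).\tag{17}$$

First fix $\rho'=\rho_0\in(\rho,2L)$. As $\mu\downarrow0$, we have $x^K=x^0(1+O(\mu))$ and $d^K=O(\mu)x^0$. Hence there is $\mu_0<(\sqrt L-\sqrt{\rho_0/2})^2$ such that $Q_K>0$ for $\mu<\mu_0$. Fix such a $\mu$. By (17),
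$$\liminf_k|x^k|^{1/k}\ge q(\rho_0/2,\mu).\tag{18}$$

Now let $\rho'\in(\rho,\rho_0)$, with its own $K$, $c_k$ and $Q_k$. Pick $q$ with $\psi_{\rho_0}(q)>0$. Then $q<q(\rho_0/2,\mu)$ and $\psi_{\rho'}(q)>0$.

Suppose that $Q_k\le0$ for all $k\ge K$. By (16), the sequence $q^{-2k}Q_k$ is nondecreasing, hence bounded. Then (16) gives $d^k=O(q^k)$, and (15) gives $x^k=O(q^k)$. This contradicts (18). So (17) applies for every $\rho'\in(\rho,\rho_0)$, and we let $\rho'\downarrow\rho$. ∎

An admissible schedule has $\rho\le\sigma_1+\sigma_2<2L$. Also, $q(\gamma,\mu)$ is nonincreasing in $\gamma$ while the roots are real, and DCA has rate $1-\mu/L$ on (14). This yields the following.

**Corollary 2.** *Let $\kappa=0$, and let $\boldsymbol\gamma$ be admissible. Denote by $q_{\boldsymbol\gamma}(\mu)=\liminf_k|x^k|^{1/k}$ its rate on (14), for $x^0\ne0$. Then $q_{\boldsymbol\gamma}(\mu)\ge q\big(\frac{\sigma_1+\sigma_2}2,\mu\big)$ for all sufficiently small $\mu$. Its speed-up over DCA satisfies*
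$$\limsup_{\mu\downarrow0}\frac{\log q_{\boldsymbol\gamma}(\mu)}{\log(1-\mu/L)}\le\frac{2L}{2L-\sigma_1-\sigma_2}.$$
*If $\sigma_1+\sigma_2>0$, constant step-sizes $\gamma\uparrow(\sigma_1+\sigma_2)/2$ approach this bound.*

For $L=\sigma_1$ and $\sigma_2=0$, the bound equals $2$. The copositivity experiments of [23] have $\sigma_1\gg\sigma_2$ and show a speed-up close to $2$. Those problems are constrained, so Corollary 2 does not apply to them literally, but the two factors agree.

## 7 Conclusion and perspective

For bounded nonnegative step-sizes fixed in advance, the convergence threshold of the refined inertial DC algorithm is $\rho(\boldsymbol\gamma)=\bar\sigma$, for exact and inexact subproblems alike. Below it, the guarantees of You and Niu extend to variable step-sizes. Above it, they fail on coercive polynomial problems. On flat quadratics with exact subproblems, constant step-sizes already approach the best rate available to admissible schedules.

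We have not decided the case $\rho(\boldsymbol\gamma)=\bar\sigma$. We also do not know whether polynomial counterexamples exist in the plane for every aperiodic schedule above the threshold, or whether the condition $\mathbb E\gamma_k^2<\bar\sigma^2/4$ of Remark 1 is sharp. Rules that choose $\gamma_k$ from the observed run, such as function-value safeguards, are not covered by our lower bounds.
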